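# The Price of Few Directions in Noisy Strongly Convex Optimization via One-Dimensional Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

LineBO optimizes a noisy function along a chain of intersecting lines. Its local analysis gives simple regret $\tilde O(d^{3/2}/\sqrt T)$ for coordinate and uniformly random directions alike, a factor $\sqrt d$ above the minimax rate for smooth strongly convex functions. We determine when this factor can be removed on that class, with fixed curvature bounds and Gaussian noise. Suppose a method makes $T$ evaluations on $K\ge Cd\log T$ lines, each meeting the previous one, with directions from a fixed set of $N\ge d$ vectors. For the best such set, the minimax regret has order
$$\min\Big\{1,\ \frac d{\sqrt T}+\frac{d^2}{\sqrt{TK\log(eN/d)}}\Big\}.$$
Thus, with $\tilde O(d)$ lines, no polynomial-size set of directions improves the exponent $3/2$, while uniformly random directions attain $d/\sqrt T$. For $T\gg d^2$, coordinate directions need order $d^2$ lines to attain that rate. We extend the lower bound to every integer order of smoothness $s\ge2$, and match it for coordinate directions when $s=3$. The results concern smoothness classes, not a fixed RKHS ball.

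## 1 Introduction

A large machine is often tuned by scanning one knob, or one combination of knobs, and starting the next scan from a setting on the previous one. Measurements are noisy and must be repeated. Kirschner et al. (2019) turned this procedure into the LineBO algorithm and used it to tune a free electron laser.

For a smooth strongly convex objective, their analysis uses $O(d\log T)$ lines and gives simple regret $O(d^{3/2}\sqrt{\log T/T})$, provided $n$ evaluations solve a line to accuracy about $n^{-1/2}$. It requires only that the directions be isotropic. Coordinate directions and uniformly random directions therefore receive the same guarantee. Methods that may evaluate anywhere achieve $d/\sqrt T$.

In this work we show that the two choices of directions are not equivalent. With uniformly random directions, a different line solver removes the extra $\sqrt d$. With coordinate directions and the same number of lines, nothing removes more than a logarithmic factor. The obstruction does not depend on the geometry of the coordinate axes. It comes only from their being few.

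### 1.1 Contributions

All statements assume fixed curvature bounds, Gaussian noise and intersecting consecutive lines. The upper bounds assume $K\ge Cd\log T$.

- We prove a lower bound for **every set of $N$ directions**, every budget of $K$ lines and every integer smoothness order $s\ge2$. The method may be adaptive and may share all data between lines.
- For $s=2$, we match the bound **up to constants, jointly in $d,T,K$ and $N$**, using an explicit set of directions.
- For $s=3$, we match it up to constants for coordinate directions, and up to $(\log d)^{2/3}$ for every $N$. The critical number of coordinate lines falls from $d^2$ to $d^{3/2}$.
- For every $s$, we show for comparison that $O(d\log T)$ uniformly random lines attain the unrestricted minimax rate.

### 1.2 Related Work

Without restrictions on the evaluation points, the minimax rate for smooth strongly convex functions is $d/\sqrt T$ (Agarwal et al., 2010; Shamir, 2013). With a bounded derivative of order $s$, it is $(d^2/T)^{1-1/s}$. The upper bound is due to Akhavan et al. (2024) and the lower bound to Zhang et al. (2026). To our knowledge, these were also the best lower bounds for line methods. With $\tilde O(d)$ lines and polynomially many directions, ours is larger by $d^{1/s}$ for large $T$, up to logarithms.

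Before LineBO, Jamieson et al. (2012) obtained $\tilde O(d^{3/2}/\sqrt T)$ by coordinate line searches without a kernel assumption, and asked about the dependence on $d$. Our lower bound shows that their exponent is tight for the number of lines they use. The contrast between changing one factor and changing many is classical in experimental design (Daniel, 1973) and stochastic approximation (Spall, 1992). Those comparisons concern particular designs and algorithms.

Our upper bounds use higher-order differences (Fabian, 1967), sign perturbations (Spall, 1992) and Poincaré inequalities, as in Akhavan et al. (2024). Loginov et al. (2026) combine such differences along random frames with growing batches. The result for uniform directions is assembled from these known ingredients.

Our lower bound uses the regularization of Lasry and Lions (1986) and the standard information-theoretic device of revealing side information. We recover the known unrestricted term with a radial cutoff, following Zhang et al. (2026).

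## 2 Problem Statement

Fix an integer $s\ge2$ and constants $0<\alpha<\beta$ and $L>0$. Throughout, $d,T\ge2$, and the constants $c,C$ depend only on $s,\alpha,\beta,L$. Derivatives are measured in the multilinear operator norm.

**Assumption 1 (Smoothness class).** The objective belongs to the class $\mathcal F_s$ of functions $f\in C^s(\mathbb R^d)$ with $\alpha I\preceq\nabla^2f\preceq\beta I$ and minimizer in the unit ball. If $s\ge3$, we also require $\|\nabla^sf\|\le L$ everywhere.

An evaluation at $x_t$ returns $y_t=f(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,1)$.

**Definition 1 (Line method).** Let $\mathcal D\subset\mathbb R^d\setminus\{0\}$ be a set of directions and let $\hat x_0=0$. In stage $k$, a line method chooses $l_k\in\mathcal D$ and sets $\mathcal L_k=\hat x_{k-1}+\mathbb Rl_k$. It makes any number of evaluations on $\mathcal L_k$, possibly none, and then picks any $\hat x_k\in\mathcal L_k$. After at most $K$ stages and $T$ evaluations, it outputs any $\hat x\in\mathbb R^d$. Every decision may depend on all past observations and on internal randomness.

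This includes LineBO with any sub-solver and any direction oracle with values in $\mathcal D$. For $N\ge d$, define
$$\mathcal R_s(T,K,N)=\inf_{|\mathcal D|\le N}\ \inf_{\text{line methods}}\ \sup_{f\in\mathcal F_s}\ \mathbb E[f(\hat x)-f^*],$$
where $f^*=\min f$. We express the rates through
$$\Phi_s(m)=\min\Big\{1,\ \Big(\frac{d^2}T\Big)^{1-1/s}+d\Big(\frac d{mT}\Big)^{1-1/s}\Big\}.$$
The unrestricted minimax rate is $\Phi_s(\infty)$.

## 3 Descent along Random Probes

The error of a finite difference is an odd function of the direction. If the direction is sufficiently random, this error concentrates around zero. One can then use a wider difference and reduce the effect of noise.

Let $\mathcal G_s$ be the class of odd functions $R\in C^s(\mathbb R^d)$ with $\|\nabla^kR(y)\|\le\|y\|^{s-k}$ for $0\le k\le s$.

**Definition 2 (Probe).** A random vector $u$ is a *$V$-probe* if $\|u\|\le1$, $\mathbb E[uu^\top]\succeq I/(6d)$, and $\mathbb E[R(u)^2]\le V$ for all $R\in\mathcal G_s$.

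Let $q=\lfloor s/2\rfloor$ and $h_k=k/q$. Choose $c_1,\dots,c_q$ so that $2\sum_kc_kh_k^r=\mathbf 1\{r=1\}$ for all odd $r<s$. This is a nonsingular Vandermonde system. For $s\le3$ it gives the central difference.

> **Algorithm 1.** Start at $z=0$. For $i=1,\dots,J$:
> 1. Draw an independent $V_i$-probe $u$ and set $\rho=(n_iV_i)^{-1/(2s)}$.
> 2. For $k\le q$, average $n_i$ evaluations at $z\pm h_k\rho u$ to obtain $\bar y_k^\pm$.
> 3. Set $\hat g=\rho^{-1}\sum_kc_k(\bar y_k^+-\bar y_k^-)$ and $z\leftarrow z-\hat g\,u/\beta$.
>
> Output $z$.

If $u$ is parallel to an element of $\mathcal D$, an iteration uses one line. If $u$ lies in the span of $j$ elements of $\mathcal D$, each of the iteration's $2q+1$ moves can be made along $j$ lines. The next lemma quantifies the benefit of these extra lines.

**Lemma 1 (Probes).**

(a) A uniform unit vector is a $(2/d)$-probe.

(b) A uniform coordinate vector is a $1$-probe.

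(c) Let $s\in\{2,3\}$ and $N\ge d$. Set
$$b=1+\lfloor\log_2(N/d)\rfloor\ \text{ if }s=2,\qquad b=\max\Big\{1,\Big\lfloor\frac{\log N}{\log(3d^2)}\Big\rfloor\Big\}\ \text{ if }s=3.$$
There is a set $\mathcal D$ of at most $N$ directions such that, for every integer $j\ge1$, some $C((jb)^{1-s}+1/d)$-probe always lies in the span of at most $j$ elements of $\mathcal D$. For $N=d$, this set is the coordinate basis.

## 4 Convergence Analysis

### 4.1 A Lower Bound for Every Set of Directions

**Proposition 1 (Lower bound).** For every integer $s\ge2$ and all $K\ge1$ and $N\ge d$,
$$\mathcal R_s(T,K,N)\ge c\,\Phi_s(m),\qquad m=\Big(1+\frac Kd\Big)\log\frac{eN}d .$$
The weaker bound $c\,\Phi_s(\infty)$ holds without any restriction on the evaluation points.

The proof is in Appendix A.1. For coordinate directions one could use a separable hard function. A general set of directions has no such structure, and the following construction takes its place.

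Call $\Psi\in C^1(\mathbb R^d)$ a *potential* if $\nabla\Psi$ is bounded and Lipschitz, $\nabla\Psi(0)=0$, and
$$\mathbb E\|\nabla\Psi(G)-G\|^2\le d/1000\qquad\text{for }G\sim\mathcal N(0,\tau I),\ 0<\tau\le2.\tag{1}$$
Define
$$W(v)=\sup_{x\in\mathbb R^d,\,t\in\mathbb R}\|\nabla\Psi(x+tv)-\nabla\Psi(x)\|^2.$$
Let $\nu(v)$ be the least number of elements of $\mathcal D$ whose span contains $v$, or $\infty$ if there is no such number.

**Lemma 2 (Potential).** Let $|\mathcal D|\le N$, $N\ge d$ and $\lambda=\log(eN/d)$. There is a potential with $1$-Lipschitz gradient such that $W(v)\le800\min\{\lambda\nu(v),d\}$ for all $v$.

At a typical Gaussian point, the gradient of $\Psi$ is close to that of $\|x\|^2/2$ and has length of order $\sqrt d$. Yet it changes by only $O(\sqrt\lambda)$ along any entire permitted line. We hide the minimizer in a random translate of a smoothed $\Psi$. Given a noisy copy of the translation, each observation is then nearly predictable from the preceding $T/d$ observations, unless the method has changed lines many times in between.

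### 4.2 Matching Upper Bounds

**Proposition 2 (Upper bounds).** There is a constant $C_0$ such that the following hold whenever $K\ge C_0d\log T$.

(a) For every $s$, a line method with independent uniform directions has expected regret at most $C\,\Phi_s(\infty)$ on $\mathcal F_s$.

(b) For every $s$, a line method with coordinate directions has expected regret at most $C\,\Phi_s(1)$ on $\mathcal F_s$.

(c) For every $N\ge d$, with $m$ as in Proposition 1,
$$\mathcal R_2(T,K,N)\le C\,\Phi_2(m),\qquad \mathcal R_3(T,K,N)\le C\,\Phi_3\Big(\frac Kd\cdot\frac{\log N}{\log d}\Big).$$
For $N=d$, coordinate directions attain both bounds.

See Appendix A.2 for the proof. The two propositions give the rate in the abstract. The table shows some consequences for $s=2$, when $T\ge d^3$ is polynomial in $d$ and $K=\lceil C_0d\log T\rceil$.

| Directions | Minimax regret |
|---|---|
| Coordinate axes | $\Theta(d^{3/2}/\sqrt{T\log T})$ |
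| Any set of $d^{O(1)}$ vectors | $\Omega(d^{3/2}/\sqrt{T\log T\log d})$ |
| Best set of $\exp(d^a)$ vectors, $0<a<1$ | $\Theta(d^{(3-a)/2}/\sqrt{T\log T})$ |
| Whole sphere | $\Theta(d/\sqrt T)$ |

More generally, if $T/d^2\to\infty$, attaining the unrestricted rate requires
$$(K+d)\log(eN/d)=\Omega\big(d^{\,s/(s-1)}\big).$$
For coordinate directions and $K\ge C_0d\log T$, this condition is also sufficient when $s=2$ or $s=3$.

## 5 Practical Considerations

**Direction Oracles.** The set $\mathcal D$ must contain every direction that the method could use in any run. The lower bound therefore covers any fixed basis or list of knob combinations. It also covers data-driven directions stored in $B$ bits each, with $N=\max\{d,2^B\}$. It imposes no extra cost on a basis drawn from a continuous distribution at run time.

**Intersecting Lines.** The requirement that consecutive lines meet is essential. Without it, one could place a coordinate line through each of the $O(d\log T)$ distinct evaluation points in Proposition 2(a).

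**Global Model.** Proposition 1 allows any sharing of data, while Algorithm 1 keeps only its current point between iterations. Where the bounds match, a global model therefore cannot improve the worst-case rate on $\mathcal F_s$. It may still help under a kernel assumption. Kirschner et al. assume a bounded RKHS norm in order to solve the line problems, and we do not claim that our hard functions lie in an RKHS ball of dimension-independent radius.

## 6 Conclusion

For smooth strongly convex functions and $K\ge Cd\log T$, the cost of optimizing along intersecting lines is determined by $K\log(eN/d)$. With the number of lines used by LineBO, the exponent $3/2$ is optimal for coordinate directions, cannot be improved by any polynomial-size set, and drops to $1$ for uniform directions. We leave open the full tradeoff for $s\ge4$, the range $K\ll d\log T$, and the dependence on $\beta/\alpha$.

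## A Proofs of Theoretical Results

We use three standard variance bounds.

- A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$.
- A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^d$ has variance at most $1/(d-1)$.
- The variance of a function of independent variables is at most the sum of its expected variances in each variable given the others (Efron–Stein).

### A.1 Lower Bound

Let $\mu=(\alpha+\beta)/2$, let $\Psi$ be a potential, and let $\bar\Psi(x)=\mathbb E\Psi(x-Z)$ with $Z\sim\mathcal N(0,I)$. For $a,\sigma>0$ and $\theta\in\mathbb R^d$, define
$$f_\theta(x)=\frac\mu2\|x\|^2+a\sigma^2\big[\bar\Psi(x/\sigma-\theta)-\bar\Psi(-\theta)\big].$$

**Lemma 3.** Let $T\ge d$, $w=\lceil T/d\rceil$ and $a\le\mu/3$. Assume every $f_\theta$ is $(2\mu/3)$-strongly convex. Consider a method with $T$ evaluations, and put $x_t=0$ for $t\le0$. If every run satisfies
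$$a^2\sigma^4\,\Sigma\le d,\qquad \Sigma:=\sum_{t=1}^T\max_{1\le i\le w}W(x_t-x_{t-i}),\tag{2}$$
then the expected regret on $f_\theta$, averaged over $\theta\sim\mathcal N(0,I)$, is at least $c\,a^2\sigma^2d$.

We first derive the proposition and then prove Lemmas 2 and 3.

**Proof of Proposition 1.** Minimax regret is nonincreasing in $T$, and $\Phi_s=1$ for $T\le d$. We may therefore assume $T\ge d$. By adding unused evaluations on the last line, we may also assume that exactly $T$ are made.

We use two potentials. For a constant $B\ge1$ depending only on $s$, each satisfies
$$\|\nabla\Psi\|\le B\sqrt d,\qquad\|\nabla^k\bar\Psi\|\le B\ell^{2-k}\ \ (2\le k\le s),\qquad\Sigma\le B\tilde mT.\tag{3}$$

*First potential: $\ell=1$ and $\tilde m=m$.* Take $\Psi$ from Lemma 2. The gradient bound follows from $\nabla\Psi(0)=0$ and $W\le800d$. The weak Hessian of $\Psi$ has norm at most $1$. For a unit vector $v$, Gaussian integration by parts gives
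$$\big|\nabla^k\bar\Psi(x)[v,\dots,v]\big|=\big|\mathbb E\big[\nabla^2\Psi(x-Z)[v,v]\ \mathrm{He}_{k-2}(\langle Z,v\rangle)\big]\big|\le\sqrt{(k-2)!},$$
where $\mathrm{He}_{k-2}$ is the Hermite polynomial. The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal, so the second bound in (3) holds.

Let $k_t$ be the stage in which $x_t$ is evaluated, with $k_t=1$ for $t\le0$. Consecutive lines intersect and $0\in\mathcal L_1$. Hence $\nu(x_t-x_{t-i})\le k_t-k_{t-w}+1$ for $i\le w$. Telescoping and $w\le2T/d$ give
$$\Sigma\le800\lambda\sum_{t=1}^T(k_t-k_{t-w}+1)\le800\lambda(wK+T)\le1600\,mT.$$

*Second potential: $\ell=\sqrt d$ and $\tilde m=d$.* Fix a smooth function $\psi$ with $0\le\psi'\le1$, with $\psi'=1$ on $[0,8000]$ and $\psi'=0$ on $[16000,\infty)$. Let $\Psi(x)=\frac d2\psi(\|x\|^2/d)$, so that $\nabla\Psi(x)=\psi'(\|x\|^2/d)\,x$. Condition (1) holds because
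$$\mathbb E\big[\|G\|^2\,\mathbf 1\{\|G\|^2>8000d\}\big]\le\frac{\mathbb E\|G\|^4}{8000d}\le\frac d{1000}.$$
A repeated directional derivative of $\psi(\|x\|^2)$ depends only on a plane containing $x$ and the direction, so it is bounded independently of $d$. Rescaling gives the first two bounds in (3). Also $W\le Cd$, which gives the third bound for arbitrary evaluation points.

*Choice of parameters.* Fix $c_1>0$ with $c_1B\le\min\{\mu/3,(\beta-\alpha)/2,L,1\}$. In the two cases respectively, set
$$\sigma=\min\Big\{d^{-\frac1{2s-2}},\Big(\frac d{mT}\Big)^{\frac1{2s}}\Big\},\qquad\sigma=\frac1{\sqrt d}\min\Big\{1,\Big(\frac{d^2}T\Big)^{\frac1{2s}}\Big\},$$
and let $a=c_1(\sigma\ell)^{s-2}$. In both cases,
$$a\le c_1,\qquad a\sigma\sqrt d\le c_1,\qquad a^2\sigma^4\tilde mT\le c_1^2d.$$

By (3), $\|\nabla^2f_\theta-\mu I\|\le c_1B$, and $\|\nabla^sf_\theta\|\le c_1B$ if $s\ge3$. The minimizer $x_\theta^*$ satisfies $\mu\|x_\theta^*\|\le a\sigma B\sqrt d\le\mu$. Thus every $f_\theta$ belongs to $\mathcal F_s$ and is $(2\mu/3)$-strongly convex. Condition (2) holds because $c_1^2B\le1$.

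Lemma 3 now bounds the regret below by $c\,a^2\sigma^2d$. Up to a constant, this is $\min\{1,d(d/(mT))^{1-1/s}\}$ in the first case and $\Phi_s(\infty)$ in the second. The larger of the two is at least $\Phi_s(m)/2$. ∎

**Proof of Lemma 2.** Let $\omega(v)=100\min\{\lambda\nu(v),d\}$. This function is subadditive, vanishes at $0$, and satisfies $\omega(tv)=\omega(v)$ for $t\ne0$. Define
$$\phi(z)=\inf_v\{\|z-v\|^2+\omega(v)\},\qquad H(z)=\|z\|^2-\phi(z),$$
$$M(x)=\min_z\{H(z)+\|x-z\|^2\},\qquad\Psi(x)=\tfrac12\|x\|^2-M(x).$$

*Smoothness.* The function $H(z)=\sup_v\{2\langle z,v\rangle-\|v\|^2-\omega(v)\}$ is convex, and $0\le H(z)\le\|z\|^2$. Its Moreau envelope $M$ is convex, has $2$-Lipschitz gradient, and satisfies $0\le M\le H$. The weak Hessian of $\Psi$ therefore lies between $-I$ and $I$, and $\nabla\Psi(0)=0$.

Any nonnegative function $h$ with $2$-Lipschitz gradient satisfies
$$\|\nabla h\|^2\le4h,\tag{4}$$
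as one sees by evaluating it at $x-\nabla h(x)/2$. We use this twice.

*Bound on $W$.* Subadditivity gives $|\phi(z+v)-\phi(z)|\le\omega(v)$. The identity $\|z\|^2+\|x-z\|^2=2\|z-x/2\|^2+\|x\|^2/2$ shows that
$$\Psi(x)=\sup_y\{\phi(x/2+y)-2\|y\|^2\}.$$
Hence $|\Psi(x+v)-\Psi(x)|\le\omega(v/2)=\omega(v)$. Apply (4) to $h(x)=\Psi(x+v)-\Psi(x)+\omega(v)$, which takes values in $[0,2\omega(v)]$. This gives
$$\|\nabla\Psi(x+v)-\nabla\Psi(x)\|^2\le8\omega(v).$$
Replacing $v$ by $tv$ proves the bound on $W$. In particular, $\nabla\Psi$ is bounded.

*Condition (1).* By (4), $\|\nabla\Psi(x)-x\|^2=\|\nabla M(x)\|^2\le4H(x)$. Let $P_S$ be the orthogonal projection onto the span of $S\subseteq\mathcal D$. Maximizing over $v$ in each such span, and over the whole space, gives
$$H(z)\le\max\Big\{\max_{S\subseteq\mathcal D}\big(\|P_Sz\|^2-100\lambda|S|\big),\ \|z\|^2-100d\Big\}.$$
For $G$ as in (1) and a projection $P$ of rank at most $j$, we have $\mathbb Ee^{\|PG\|^2/8}\le2^{j/2}$. Put $\eta=\sqrt2e^{-12.5}<10^{-5}$, so that $\sqrt2e^{-12.5\lambda}\le\eta d/N$. Bounding the maximum of the exponentials by their sum,
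$$\mathbb Ee^{H(G)/8}\le(1+\eta d/N)^N+\eta^d\le e^{2\eta d}.$$
Jensen's inequality gives $4\,\mathbb EH(G)\le64\eta d\le d/1000$. ∎

**Proof of Lemma 3.** By conditioning on its internal randomness, we may assume the method is deterministic. Let $\theta\sim\mathcal N(0,I)$ and $\theta'=\theta+Z$, where $Z\sim\mathcal N(0,I)$ is independent of $\theta$ and of the noise. The method never sees $\theta'$, so $Z$ is independent of $\theta$ and the entire run jointly.

*Step 1: a slowly varying residual.* Define
$$F_{\theta'}(x)=\frac\mu2\|x\|^2+a\sigma^2\big[\Psi(x/\sigma-\theta')-\Psi(-\theta')\big],\qquad\Delta=f_\theta-F_{\theta'}.$$
Then $f_\theta=\mathbb E_ZF_{\theta+Z}$, and both $f_\theta$ and $F_{\theta'}$ vanish at $0$. For fixed $x,x',\theta$, the map $Z\mapsto F_{\theta+Z}(x)-F_{\theta+Z}(x')$ has squared Lipschitz constant at most $a^2\sigma^4W(x-x')$. The Gaussian variance bound gives
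$$\mathbb E_Z\big[(\Delta(x)-\Delta(x'))^2\big]\le a^2\sigma^4W(x-x').\tag{5}$$
By the independence noted above, (5) also applies to the adaptively chosen evaluation points.

*Step 2: predicting the observations.* Put $y_t=\xi_t=0$ for $t\le0$, and let
$$p_t=F_{\theta'}(x_t)+\frac1w\sum_{i=1}^w\big(y_{t-i}-F_{\theta'}(x_{t-i})\big).$$
This is a function of $\theta'$ and $y_1,\dots,y_{t-1}$. Its error is
$$f_\theta(x_t)-p_t=\frac1w\sum_{i=1}^w\big(\Delta(x_t)-\Delta(x_{t-i})\big)-\frac1w\sum_{i=1}^w\xi_{t-i}.$$
By Jensen's inequality and (5),
$$\tfrac12\,\mathbb E\big[(f_\theta(x_t)-p_t)^2\big]\le a^2\sigma^4\,\mathbb E\max_{1\le i\le w}W(x_t-x_{t-i})+\frac1w.$$
The left side is the expected relative entropy of $\mathcal N(f_\theta(x_t),1)$ with respect to $\mathcal N(p_t,1)$. It is therefore an upper bound on the conditional mutual information $\mathsf I(\theta;y_t\mid\theta',y_1,\dots,y_{t-1})$. The chain rule and (2) yield
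$$\mathsf I(\theta;y_1,\dots,y_T\mid\theta')\le d+T/w\le2d.$$

*Step 3: the translation remains uncertain.* Given $\theta'$, the vector $\theta$ is Gaussian with covariance $I/2$ and has entropy $\frac d2\log(\pi e)$. Suppose an estimator $\hat\theta$ based on the observations has mean squared error $D$. Gaussians maximize entropy for a given second moment, so the entropy of $\theta$ given $\theta'$ and the observations is at most $\frac d2\log(2\pi eD/d)$. Thus $\frac d2\log\frac d{2D}\le2d$, that is,
$$\mathbb E\|\hat\theta-\theta\|^2\ge e^{-4}d/2.\tag{6}$$

*Step 4: the minimizer approximately determines the translation.* Let $\zeta=a\sigma/(\mu+a)$ and $G=-\frac\mu{\mu+a}\theta-Z$. Then $G\sim\mathcal N(0,\tau I)$ with $\tau\le2$, and $a\sigma\,\mathbb E_ZG=-\mu\zeta\theta$. Hence
$$\nabla f_\theta(\zeta\theta)=\mu\zeta\theta+a\sigma\,\mathbb E_Z\nabla\Psi(G)=a\sigma\,\mathbb E_Z[\nabla\Psi(G)-G].$$
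Strong convexity and $a\le\mu/3$ give
$$\|x_\theta^*/\zeta-\theta\|\le\frac3{2\mu\zeta}\|\nabla f_\theta(\zeta\theta)\|\le2\,\big\|\mathbb E_Z[\nabla\Psi(G)-G]\big\|.$$
By (1), $\mathbb E\|x_\theta^*/\zeta-\theta\|^2\le0.004d$. Apply (6) to $\hat\theta=\hat x/\zeta$ and use the triangle inequality in $L^2$:
$$\big(\mathbb E\|\hat x-x_\theta^*\|^2\big)^{1/2}\ge\zeta\sqrt d\,\big(\sqrt{e^{-4}/2}-\sqrt{0.004}\big)\ge0.03\,\zeta\sqrt d.$$
The claim follows because the regret is at least $\frac\mu3\|\hat x-x_\theta^*\|^2$ and $\zeta\ge3a\sigma/(4\mu)$. ∎

### A.2 Upper Bounds

**Lemma 4 (One iteration).** Let $f\in\mathcal F_s$ and $\gamma=\alpha/(6\beta d)$. An iteration of Algorithm 1 from $z$, with a $V$-probe and sample size $n$, produces a point $z^+$ with
$$\mathbb E[f(z^+)-f^*]\le(1-\gamma)(f(z)-f^*)+CV^{1/s}n^{-(1-1/s)}.$$

**Proof.** Consider
$$R_z(y)=\sum_kc_k\big[f(z+h_ky)-f(z-h_ky)\big]-\langle\nabla f(z),y\rangle.$$
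This function is odd, its derivatives of order below $s$ vanish at $0$, and $\|\nabla^sR_z\|\le C_1$ for a constant $C_1$. By Taylor's theorem, $y\mapsto R_z(\rho y)/(C_1\rho^s)$ belongs to $\mathcal G_s$.

Let $g=\langle\nabla f(z),u\rangle$. The error $\hat g-g$ equals $R_z(\rho u)/\rho$ plus independent centered noise. Therefore
$$\mathbb E(\hat g-g)^2\le C\Big(V\rho^{2s-2}+\frac1{n\rho^2}\Big)=2CV^{1/s}n^{-(1-1/s)}.$$
Smoothness and $\|u\|\le1$ give $f(z^+)\le f(z)+[(\hat g-g)^2-g^2]/(2\beta)$. Finally, strong convexity gives $\mathbb Eg^2\ge\|\nabla f(z)\|^2/(6d)\ge\alpha(f(z)-f^*)/(3d)$. ∎

**Proof of Proposition 2.** The output $0$ has regret at most $\beta/2$. It therefore suffices to prove the bounds without the truncation at $1$, for $T\ge C_2d^2$ with $C_2$ large.

Let $J=\lceil\gamma^{-1}\log T\rceil$ and $\pi_i=e^{-\gamma(J-i)/4}$, so that $\sum_{i\le J}\pi_i\le8/\gamma$. Set
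$$n=\frac{\gamma T}{32q},\qquad j=\frac{\gamma K}{16(2q+1)},\qquad n_i=\lceil n\pi_i\rceil,\qquad j_i=\lceil j\pi_i\rceil.$$
For (a) and (b), use the probes of Lemma 1(a) and 1(b), with $V_i=V=2/d$ and $V_i=V=1$ respectively. For (c), use the probe of Lemma 1(c) with parameter $j_i$ in iteration $i$, and let $V=C((jb)^{1-s}+1/d)$. In all cases $V_i\le\pi_i^{1-s}V$.

The algorithm makes at most $2qJ+T/2$ evaluations and uses at most $(2q+1)J+K/2$ lines. Both are within budget if $C_2$ and $C_0$ are large enough.

We have $(1-\gamma)^{J-i}\le\pi_i^4$ and $V_i^{1/s}n_i^{-(1-1/s)}\le\pi_i^{-2}V^{1/s}n^{-(1-1/s)}$. Iterating Lemma 4 bounds the expected regret by
$$\frac\beta{2T}+CV^{1/s}n^{-(1-1/s)}\sum_{i\le J}\pi_i^2\ \le\ C\,d\Big(\frac dT\Big)^{1-1/s}V^{1/s}.$$
Substituting $V$ proves (a) and (b). For (c), use $j\ge cK/d$, together with $b\ge c\log(eN/d)$ when $s=2$ and $b\ge c\log N/\log d$ when $s=3$. ∎

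**Proof of Lemma 1.** Every $R\in\mathcal G_s$ is $1$-Lipschitz and bounded by $1$ on the unit ball. Being odd, it has mean zero under any symmetric distribution there. Part (b) is immediate, and (a) follows from the variance bound on the sphere. For (c), let $p=\min\{jb,d\}$ and $r=p^{-1/2}$.

*Case $s=2$.* Split the coordinates into consecutive cells of size $b$, the last possibly smaller. Let $\mathcal D$ consist of the $\pm1$ vectors on a single cell, keeping one of each pair $\pm v$. Then $|\mathcal D|\le d\,2^{b-1}\le N$.

Also split the coordinates into consecutive blocks of size $p$, the last possibly smaller. There are at most $2d/p$ blocks, and each is a union of at most $j$ cells. Choose a block uniformly, and let $u$ have independent uniform entries $\pm r$ on it and zeros elsewhere. Then $u$ lies in the span of at most $j$ directions, $\|u\|\le1$, and $\mathbb E[uu^\top]\succeq I/(2d)$.

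Since $\|\nabla^2R\|\le1$, flipping the sign of entry $i$ changes $R(u)$ by at most $2r|\partial_iR(u)|+2r^2$. Conditionally on the block, $R(u)$ has mean zero, and Efron–Stein gives
$$\mathbb ER(u)^2\le\tfrac14\sum_{i\in\text{block}}\mathbb E\big(2r|\partial_iR(u)|+2r^2\big)^2\le2r^2+2pr^4=\frac4p.$$

*Case $s=3$.* Split the coordinates into $p$ groups with sizes between $d/(2p)$ and $2d/p$. Independently for each group $k$, draw a uniform coordinate $i_k$ in the group and an independent uniform $a_k\in[-r,r]$. Let $u=\sum_ka_ke_{i_k}$. Then $\|u\|\le1$ and $\mathbb E[uu^\top]\succeq I/(6d)$.

For $\varphi\in C^1(\mathbb R)$, Cauchy–Schwarz gives $\mathbb E(\varphi(a_k)-\varphi(0))^2\le r^2\,\mathbb E\varphi'(a_k)^2$. When $a_k=0$, the vector $u$ does not depend on $i_k$. Efron–Stein over the pairs $(i_k,a_k)$ therefore gives
$$\operatorname{Var}h(u)\le r^2\sum_k\mathbb E\big(\partial_{i_k}h(u)\big)^2\qquad\text{for all }h\in C^1(\mathbb R^d).\tag{7}$$

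Let $u^k=u-a_ke_{i_k}$, which is independent of $(i_k,a_k)$. Taylor's theorem yields
$$|\partial_{i_k}R(u)|\le|\partial_{i_k}R(u^k)|+r\,|\partial_{i_k}^2R(u^k)|+r^2/2.\tag{8}$$
For the first term, let $P_k$ be the projection onto group $k$. On the unit ball $\|\nabla^2R\|\le1$, so $\|\nabla R(u^k)-\nabla R(u)\|\le r$. Hence
$$\sum_k\mathbb E\big(\partial_{i_k}R(u^k)\big)^2\le\frac{2p}d\sum_k\mathbb E\|P_k\nabla R(u^k)\|^2\le\frac{2p}d\big(2\,\mathbb E\|\nabla R(u)\|^2+2pr^2\big)\le\frac{8p}d.$$
For the second term, fix $i$. The map $u\mapsto\partial_i^2R((I-P_k)u)$ is odd and $1$-Lipschitz, so (7) gives $\mathbb E(\partial_i^2R(u^k))^2\le r^2$. Substituting (8) into (7) with $h=R$,
$$\mathbb ER(u)^2\le3r^2\Big(\frac{8p}d+pr^4+\frac{pr^4}4\Big)\le\frac{24}d+\frac4{p^2}.$$

Finally, round each $a_k$ away from zero to a multiple of $r/d$. This preserves the norm and covariance bounds, and changes both $u$ and $R(u)$ by at most $1/d$. The rounded vector is thus a $C((jb)^{-2}+1/d)$-probe.

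If $b=1$, let $\mathcal D$ be the coordinate basis. Otherwise, let $\mathcal D$ consist of all nonzero integer vectors with at most $b$ nonzero entries, each of absolute value at most $d$. There are at most $(2d^2+1)^b\le N$ of these. The rounded probe has at most $jb$ nonzero entries, so it lies in the span of at most $j$ elements of $\mathcal D$. ∎
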